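# Sharp Kernel Conditions for the Stability of Nonlinear Systems Drawn From a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel-based identification models the predictor of a nonlinear system as a Gaussian random field on the infinite past. We determine how fast the memory of the kernel must fade for the resulting feedback system to be stable. Innovations are Gaussian, and inputs and initial conditions are bounded and independent of the field. The field is built from continuous finite-memory components of bounded variance and sublinear growth. If the kernel is a sum whose $\ell$-th term uses $n_\ell$ lags and has variance at most $\beta_\ell$, then $\sum_\ell n_\ell\beta_\ell<\infty$ implies that almost every system forgets its initial condition in total variation. No small-gain assumption is needed. For the mixture of Gaussian kernels of Pillonetto, Quang and Chiuso with general weights, this condition is also necessary, and we find the exact forgetting exponent for power-law weights. For stationary inputs, the finite-variance stationary regime is almost surely unique if the components with memory longer than $n$ have standard deviation $O(n^{-\theta})$, where $\theta>1/2$ for independent components and $\theta>1$ for dependent ones. Neither exponent can be lowered.**

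***Index Terms*—Chains with infinite memory, fading memory, Gaussian processes, kernel-based methods, nonlinear system identification, stochastic stability.**

## I. Introduction

Stability is the main piece of prior information used in kernel-based system identification. For linear systems it can be built into the covariance of the impulse response [2], and the kernels compatible with it have been studied in depth [3], [4].

Pillonetto, Quang and Chiuso [1] carried the approach over to nonlinear systems. They model the predictor as a sum of independent Gaussian fields whose variances decrease with the lag, and they explicitly leave open how this decay relates to stability. The predictor acts on past outputs, so it sits inside a feedback loop. One would like the loop to forget its initial state and to have only one stationary behavior. Otherwise, training and test records from the same system may have different statistics.

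Later work gives conditions for bounded predictions in nonlinear reproducing kernel Hilbert spaces (RKHS) [5] and treats Gaussian process models with a finite-dimensional state [6]. For infinite memory, forgetting is known under contraction assumptions [7], [8], which restrict the gain.

Without contraction, the relevant theory is that of chains with complete connections, developed mostly for finite alphabets. Continuity of the predictor does not give uniqueness [9]. Uniqueness holds if the worst-case effect of the lags beyond $n$ is square summable [10] or is $o(n^{-1/2})$ [11], and the exponent $1/2$ is optimal [12]. Forgetting in total variation has been characterized by square summability along trajectories [13], and rates have been obtained by block coupling [14].

These results do not settle the question for a Gaussian prior. A kernel controls the field at each fixed past, and the worst case over exponentially many pasts is much larger. For the kernel of [1] with weights $\ell^{-\alpha}$, the worst-case effect is square summable only if $\alpha>3$. A criterion along trajectories cannot be checked directly from the kernel either, because the trajectory depends on the field and may move toward its extreme values.

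The aim of this paper is to give sharp conditions on the kernel itself. The main step shows that, under these conditions, the loop cannot find the extreme values. A component with memory $n$ can be atypically large only if the last $n$ outputs carry information about it. That information is in turn bounded by the sizes of the components along the trajectory. The two inequalities close on each other and give bounds that are uniform in time. For weights $\ell^{-\alpha}$ the true threshold turns out to be $\alpha=2$.

Bounding a selection effect by information is an idea from adaptive data analysis [15]. It is also known that disorder can weaken the decay needed for uniqueness in one-dimensional spin glasses [16]. There the couplings of different pairs of sites are independent, whereas here the same random function acts at every instant.

Section II states the problem and Section III describes the kernels. Section IV contains the stability theorems, and Section V shows that they are sharp. Section VI gives consequences for identification and Section VII concludes. All proofs are in the Appendix.

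### Notation

We write $x_t=(y_t,u_t)$ for the output and input at time $t$, and $x^t=(x_{t-1},x_{t-2},\ldots)$ for the past. The initial condition is $x^-=x^1$. The symbol $\|\cdot\|$ denotes the Euclidean or $\ell^2$ norm, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. Total variation distance takes values in $[0,1]$. The positive constants $c$ and $C$ may change from line to line.

## II. Problem Statement

As in [1], consider

$$y_t=f(x^t)+e_t, \tag{1}$$

where the $e_t$ are independent $\mathcal N(0,\eta^2)$ variables and $\eta>0$. The predictor $f$ is drawn once from a zero-mean Gaussian prior with kernel $K$, independently of the noise.

Fix $f$ and the input $(u_t)_{t\ge1}$. Each initial condition $x^-$ then determines a law $P_{x^-}$ for $(y_1,y_2,\ldots)$. For two initial conditions $x^-$ and $\bar x^-$, define

$$\Delta_n=\sup\left\{|P_{x^-}(S)-P_{\bar x^-}(S)| : S\in\sigma(y_t,\ t>n)\right\}. \tag{2}$$

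This sequence is nonincreasing. The system *forgets* if $\Delta_n\to0$, so that even the entire remote future cannot distinguish the two initial conditions.

*Assumption 1:* The input and the initial conditions are bounded by a constant. They are either deterministic or independent of $f$ and the noise.

Suppose next that the input is a stationary process on $\mathbb Z$. A *stationary regime* of $f$ is a stationary law for $(y_t,u_t)_{t\in\mathbb Z}$, with the given input law, under which $y_t-f(x^t)$ is $\mathcal N(0,\eta^2)$ and independent of the input and the earlier outputs.

Our problem is to decide from $K$ whether almost every $f$ forgets, and whether it has only one stationary regime.

*Remark 1:* In the statements on forgetting, the exceptional null set of predictors may depend on the input and the initial conditions.

## III. Kernels With Layered Memory

*Assumption 2:* We have $f=\sum_{k\ge0}f_k$, where the *layers* $f_k$ are jointly Gaussian with zero mean. The layer $f_k$ depends only on the latest $2^k$ entries of the past, and $\operatorname{Var}f_k(x)\le s_k^2$ for all $x$. As a function of those entries, $f_k$ is almost surely continuous and $o(\|x\|)$ at infinity.

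We set $f(x)=0$ wherever the series diverges. The proofs show that, almost surely, this does not happen along the trajectories considered. The growth condition holds for every stationary Gaussian field with continuous realizations, since such a field is $O(\sqrt{\log\|x\|})$.

### A. Sums of Finite-Memory Kernels

The first condition is

> **(C1)** The layers are independent, and $\varepsilon_k:=2^ks_k^2$ is summable.

Suppose $K=\sum_\ell K_\ell$, where $K_\ell$ uses only the latest $n_\ell$ entries, $n_\ell\to\infty$, and $K_\ell(x,x)\le\beta_\ell$. Grouping the terms with $2^{k-1}<n_\ell\le2^k$ gives independent layers. Hence (C1) holds if

$$\sum_\ell n_\ell\,\beta_\ell<\infty. \tag{3}$$

The kernels $K_\ell$ may contain interactions of any order among their lags.

The kernel of [1] is the covariance of

$$f(x^t)=\sum_{\ell\ge1}\sqrt{\beta_\ell}\;g_\ell(w_{t-\ell}),\qquad w_s=(x_s,\ldots,x_{s-p+1}), \tag{4}$$

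where the $g_\ell$ are independent fields with covariance $\exp(-\|w-w'\|^2/\sigma^2)$. In [1] the weights are exponential, while we allow any summable $\beta_\ell\ge0$. Assumption 2 holds, and (3) becomes $\sum_\ell\ell\beta_\ell<\infty$.

*Remark 2:* Condition (3) does not give fading memory in the worst-case sense. Take $p=1$ and $\beta_\ell=(\ell\log(\ell+1))^{-2}$. Then (3) holds but $\sum_\ell\sqrt{\beta_\ell}=\infty$. The oscillation of the partial sums of (4) over pasts bounded by one therefore diverges almost surely.

### B. Arbitrary Kernels

Without independence we require

> **(C2)** The sequence $\varepsilon_k:=4^ks_k^2$ is summable.

For a bounded kernel $K$, let $\omega_n^2$ be the supremum of $K(x,x)-2K(x,z)+K(z,z)$ over pasts $x,z$ that share their latest $n$ entries. Let $\pi_n$ set all older entries to zero. Take $f_0=f\circ\pi_1$ and $f_k=f\circ\pi_{2^k}-f\circ\pi_{2^{k-1}}$. Then (C2) holds if

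$$\sum_n n\,\omega_n^2<\infty. \tag{5}$$

From now on, $\varepsilon_k$ refers to whichever of (C1) and (C2) is in force.

## IV. Stability of Almost Every System

### A. Forgetting of the Initial Condition

*Theorem 1:* Let Assumptions 1 and 2 hold, together with (C1) or (C2). Then, almost surely:

(i) $D(P_{x^-}\|P_{\bar x^-})<\infty$;

(ii) $\Delta_n\to0$;

(iii) if $\varepsilon_k=O(4^{-\gamma k})$ for some $\gamma>0$, then $\Delta_n\le n^{-\gamma+o(1)}$. ■

Neither condition involves the noise variance, and both are unchanged when the kernel is multiplied by a constant. The theorem thus applies at every signal-to-noise ratio.

### B. The Stationary Regime

*Theorem 2:* Let Assumptions 1 and 2 hold with a stationary input, together with (C1) or (C2).

(i) Almost every $f$ has a stationary regime $\mu_f$ with finite output variance. Parts (ii) and (iii) of Theorem 1 remain true if one or both initial conditions are drawn from $\mu_f$, conditionally on the input.

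(ii) Suppose that (C2) holds, or that (C1) holds with $\sum_k\sqrt{\varepsilon_k}<\infty$. Then, for almost every $f$, there is no other stationary regime with finite output variance. ■

By (i), the output law converges to the stationary one in total variation. For time series without input, (i) also shows that $\mu_f$ is absolutely regular, that is, $\beta$-mixing.

If $s_k=O(2^{-\theta k})$, part (ii) applies for $\theta>1/2$ with independent layers and for $\theta>1$ in general.

### C. The Size of the Layers in Closed Loop

Both theorems rest on the next two statements. Here and in the Appendix we rescale the output so that $\eta=1$.

A *run* is a process satisfying

$$y_t=b_t+e_t,\qquad b_t=\sum_{k:\,2^k\le\kappa_t}f_k(x^t), \tag{6}$$

for a deterministic *schedule* $\kappa_t\in\{0,1,\ldots,\infty\}$. We call $b_t$ the drift. The schedule $\kappa_t\equiv\infty$ gives (1). For an event $H$ of positive probability, put $\Lambda=\log(1/\mathbb P(H))$.

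In the lemma below, the hypotheses on $G$ are understood conditionally on the data of Assumption 1. Each $e_t$ is assumed independent of $f$, $G$, the input and the earlier outputs.

*Lemma 1:* Suppose (6) holds for $a\le t<a+m$. Let $G$ be a continuous zero-mean Gaussian field on $\mathbb R^m$ with variance at most $s^2$. Define $r_t$ in one of two ways:

(a) $r_t=b_t$;

(b) $r_t$ is $b_t$ minus its terms with $2^k\le t-a$, provided $G$ is independent of the family of layers with $2^k<m$.

Then, for every event $H$ of positive probability,

$$\mathbb E\left[G(y_a,\ldots,y_{a+m-1})^2\mid H\right]\le8s^2\Big(1+\Lambda+\frac12\sum_{t=a}^{a+m-1}\mathbb E[r_t^2\mid H]\Big). \tag{7}$$

■

Call an event $\Omega_0$ *tame* if it depends only on $f$, has positive probability, and on it

$$f_k(x)^2\le C_{k,\delta}+\delta\|x\|^2\quad\text{for all }k,\ \delta>0,\ x\in(\mathbb R^2)^{2^k}, \tag{8}$$

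with deterministic constants. Tame events of probability arbitrarily close to one exist. Indeed, for $\delta=1,1/2,1/3,\ldots$ the smallest admissible constants form countably many finite random variables, and each can be replaced by a high quantile.

A measurable family $(\mu_f)$ of stationary regimes is *regular on* $\Omega_0$ if it satisfies $\sum_k2^k\,\mathbb E[f_k(x^0)^2\mid\Omega_0]<\infty$.

*Proposition 1:* Let Assumptions 1 and 2 hold, together with (C1) or (C2), and let $\Omega_0$ be tame. Consider a run whose initial condition either satisfies Assumption 1 or is drawn from a family regular on $\Omega_0$. For $H\subset\Omega_0$ of positive probability, let $a_k^2=\sup_{t\ge1}\mathbb E[f_k(x^t)^2\mid H]$. Then, for every $\delta>0$,

$$\sum_k2^ka_k^2\le C_\delta+\delta\Lambda,\qquad 2^ka_k^2\le C\varepsilon_k(1+\Lambda). \tag{9}$$

The constants do not depend on $H$, $k$ or the schedule. ■

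Under (C1), the second bound says that on a tame event each layer is sub-Gaussian in closed loop. Its scale is the prior one, up to a factor that depends neither on the layer nor on time.

## V. Sharpness of the Conditions

### A. The Mixture of Gaussian Kernels

For the kernel of [1], condition (3) is exact.

*Theorem 3:* Consider (4), with any $p$, $\sigma$, $\eta$ and summable weights. Let the input and the two initial conditions be deterministic and bounded, with $\inf_{t\le0}\|x_t-\bar x_t\|>0$. Then, almost surely:

(i) if $\sum_\ell\ell\beta_\ell<\infty$, then $\Delta_n\to0$;

(ii) if $\sum_\ell\ell\beta_\ell=\infty$, then $\Delta_n=1$ for every $n$;

(iii) if $\beta_\ell=\lambda\ell^{-\alpha}$ with $\lambda>0$ and $\alpha>2$, then $\Delta_n=n^{1-\alpha/2+o(1)}$. ■

### B. Priors With Several Stationary Regimes

Both exponents in Theorem 2 are optimal.

*Theorem 4:* For time series without input, there are priors satisfying Assumption 2 such that almost every $f$ is bounded, is continuous in the product topology, and has at least two stationary regimes with finite variance. Such a prior exists

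(i) with independent layers and $s_k=O(k^52^{-k/2})$;

(ii) with dependent layers and $s_k=O(k^82^{-k})$, so that $\omega_n=O(n^{-1}\log^8n)$. ■

The construction passes one bit down a hierarchy of time scales, as in [9], [12]. Part (ii) adds a second mechanism. A layer with memory one writes the random coefficients of the long-memory layers into the output, which steers the trajectory toward their extreme values. Independence, as adopted in [1], is what prevents this.

## VI. Consequences for Identification

*Posterior samples.* The posterior given a finite record is absolutely continuous with respect to the prior. Theorems 1 and 2 therefore hold for almost every model drawn from it. For (4) with the exponential weights of [1], $\Delta_n$ decays faster than any power of $n$, whatever the hyperparameters.

*The estimate.* An element $F$ of the RKHS of $K$ can be written as $F(x)=\mathbb E[Zf(x)]$ with $\mathbb EZ^2=\|F\|_K^2$. Its layers are then bounded everywhere by $\|F\|_Ks_k$. The bounds (9) are immediate, so the proofs of Theorems 1 and 2 apply to $F$ whenever $\sum_k2^ks_k^2<\infty$. This is the analogue of the square-summable case of [10]. For the kernel of Theorem 4(ii), every model in the RKHS thus has one stationary regime, while almost every sample has several.

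*Unknown initial conditions.* In [1] the unobserved past is set to zero. By Theorem 1(i) and (10) below, the resulting change in the predictions has finite expected energy over the infinite record, for almost every $f$. In the setting of Theorem 3(ii), that energy is infinite.

## VII. Conclusion

For sums of finite-memory kernels satisfying Assumption 2, the condition $\sum_\ell n_\ell\beta_\ell<\infty$ makes almost every system forget its initial condition. For the mixture of Gaussian kernels it is also necessary. The critical exponents for uniqueness of the stationary regime are $1/2$ with independent layers and $1$ in general.

The results do not cover inputs generated by feedback, or the optional linear term in past outputs of [1], whose variance is unbounded. We also do not decide whether the particular prior (4) can have several stationary regimes when $\sum_\ell\ell\beta_\ell=\infty$.

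## Appendix

We use three elementary facts. First, if $P$ and $\bar P$ are the laws of two recursions with unit Gaussian noise and drifts $b_t$ and $\bar b_t$, the chain rule gives

$$D(P\|\bar P)=\frac12\sum_t\mathbb E_P(b_t-\bar b_t)^2. \tag{10}$$

Second, for $c_k\ge0$,

$$\sum_{n\ge0}\Big(\sum_{2^k>n}c_k\Big)^2\le\sum_{j\ge0}2^j\Big(\sum_{k\ge j}c_k\Big)^2\le12\sum_k2^kc_k^2. \tag{11}$$

The last step is Young's convolution inequality, with $(1-2^{-1/2})^{-2}<12$.

Third, suppose $D(Q\|P_i)\le M$ for $i=1,2$, and let $p_i$ be the densities. Jensen's inequality gives $\int\sqrt{p_1p_2}\ge e^{-M}$. By the Cauchy–Schwarz inequality,

$$\int\min(p_1,p_2)\ge\tfrac12e^{-2M}. \tag{12}$$

### Proof of Lemma 1

Write $G$ for $G(y_a,\ldots,y_{a+m-1})$. Let $\mathbb Q$ be the law obtained by replacing $b_t$ with $b_t-r_t$ for $a\le t<a+m$. Then

$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\sum r_te_t-\frac12\sum r_t^2\Big).$$

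Under $\mathbb Q$, the $m$ outputs are white noise in case (a). In case (b) they are functions of fresh noise, the input and the layers with $2^k<m$, because the retained terms never look back before time $a$.

In both cases the outputs are independent of the field at which they are evaluated. Hence $\mathbb E_{\mathbb Q}\exp(G^2/4s^2)\le\sqrt2$, that is,

$$\mathbb E\exp\Big(\frac{G^2}{4s^2}-\sum r_te_t-\frac12\sum r_t^2\Big)\le\sqrt2.$$

Also $\mathbb E\exp(\sum r_te_t-\frac12\sum r_t^2)=1$. The Cauchy–Schwarz inequality gives

$$\mathbb Ee^U\le2^{1/4},\qquad U=\frac{G^2}{8s^2}-\frac12\sum r_t^2.$$

By Jensen's inequality, $\mathbb E[U\mid H]\le\log(2^{1/4}/\mathbb P(H))\le1+\Lambda$. This proves (7). ■

### Proof of Proposition 1

If the initial condition comes from a stationary regime, then (6) also holds for $t\le0$, with $\kappa_t=\infty$. Let $a_k(T)^2$ be the supremum of $\mathbb E[f_k(x^t)^2\mid H]$ over the instants $t\le T$ at which (6) holds, and put

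$$A_T=\sum_k2^ka_k(T)^2.$$

For an initial condition satisfying Assumption 1 we have $A_0=0$. For a regular family $A_0<\infty$, by stationarity and because $H\subset\Omega_0$. For $t\le T$,

$$\mathbb E[b_t^2\mid H]\le\Big(\sum_ka_k(T)\Big)^2\le2A_T. \tag{13}$$

Fix $t$ and $k$. View $f_k(x^t)$ as a field $G$ of those outputs among $y_{t-2^k},\ldots,y_{t-1}$ that are generated by (6). There are $m\le2^k$ of them, and the remaining arguments are independent of $f$.

Under (C1), use Lemma 1(b). Since $|r_{a+n}|\le\sum_{2^j>n}|f_j(x^{a+n})|$, Minkowski's inequality and (11) bound the sum in (7) by $12A_{t-1}$. Under (C2), use Lemma 1(a), where (13) bounds the sum by $2^{k+1}A_{t-1}$. In both cases

$$2^k\,\mathbb E[f_k(x^t)^2\mid H]\le8\varepsilon_k(1+\Lambda+6A_{t-1}). \tag{14}$$

By induction, every $A_T$ is finite.

Fix $\delta\in(0,1/2]$ and choose $k_0$ with $48\sum_{k>k_0}\varepsilon_k\le\delta/2$. By (14), the layers $k>k_0$ contribute at most $\frac\delta2(1+\Lambda+A_T)$ to $A_T$.

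For the remaining layers, $\mathbb E\exp(e_t^2/4)=\sqrt2$ gives $\mathbb E[e_t^2\mid H]\le4(1+\Lambda)$. With (13), this yields $\mathbb E[\|x_t\|^2\mid H]\le C(1+\Lambda+A_T)$ for all $t\le T$. Apply (8) with a sufficiently small parameter. The layers $k\le k_0$ then contribute at most $C_\delta+\frac\delta2(1+\Lambda+A_T)$. Therefore

$$A_T\le C_\delta+\delta(1+\Lambda+A_T).$$

Since $A_T$ is finite, $A_T\le2C_\delta+1+2\delta\Lambda$. Letting $T\to\infty$ and renaming the constants proves the first bound in (9). Substituting it in (14) proves the second. ■

### Proof of Theorem 1

It suffices to argue on a fixed tame event $\Omega_0$.

For (i), let $\bar x^t$ consist of the data generated from $x^-$ at times $1,\ldots,t-1$, followed by $\bar x^-$. Layers with $2^k<t$ take the same value at $x^t$ and $\bar x^t$. For the other layers, the derivation of (14) applies equally to $f_k(\bar x^t)$. Thus both values have second moment at most $C\varepsilon_k2^{-k}$, conditionally on $\Omega_0$. By (10) and (11), $\mathbb E[D(P_{x^-}\|P_{\bar x^-})\mid\Omega_0]<\infty$.

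For (ii) and (iii), put $\tau_m^2=\sum_{2^k>m}\varepsilon_k$. We show that for every $q>0$ and all integers $m\ge1$ and $J\ge2$,

$$\mathbb E[\Delta_{Jm}\mid\Omega_0]\le C_q\big(J^{-q}+\sqrt J\,\tau_m\big). \tag{15}$$

The argument allows either kind of initial condition in Proposition 1.

*Step 1: reduction to a Markov chain.* For $1\le j\le J$, let $W_j=(y_{(j-1)m+1},\ldots,y_{jm})$. Use the schedule

$$\kappa_t=\begin{cases}\infty,&t\le m,\\ t-1-(j-2)m,&(j-1)m<t\le jm,\quad 2\le j\le J,\\ t-1-(J-1)m,&t>Jm.\end{cases}$$

Given $f$, the input and the initial condition, $W_1,\ldots,W_J$ is a Markov chain. Its transition kernels $\Pi_j(\cdot\mid W_j)$ do not depend on the initial condition. The law of the outputs after time $Jm$ depends on the past outputs only through $W_J$.

The finite values of $\kappa_t$ are at least $m$, and each occurs at most $J$ times. Apply (9) with $H=\Omega_0$, together with (10) and (11). The expected divergence of this run from the true system is at most

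$$\frac J2\sum_{n\ge m}\Big(\sum_{2^k>n}a_k\Big)^2\le6J\sum_{2^k>m}2^ka_k^2\le CJ\tau_m^2.$$

By Pinsker's inequality, replacing both systems by these runs costs at most $C\sqrt J\,\tau_m$ in (15).

*Step 2: a common reference law.* For $1\le j<J$, let $Q_j$ be the law of block $j+1$ when the schedule on that block is changed to $\kappa_t=t-1-jm$. This law does not depend on earlier outputs. Put

$$D_j=D\big(Q_j\,\|\,\Pi_j(\cdot\mid W_j)\big).$$

Apply Proposition 1 to the run with this changed schedule and to $H=\Omega_0\cap\{D_j>M\}$, if this event has positive probability. The event is determined by $f$, the input and $W_j$. At time $jm+1+n$, the two drifts differ only by layers with $2^k>n$. Hence (10), (11) and (9) give

$$M\le\mathbb E[D_j\mid H]\le6\sum_k2^ka_k^2\le6C_\delta+6\delta\Lambda.$$

Since $\delta$ is arbitrary, for every $\nu>0$,

$$\mathbb P(D_j>M\mid\Omega_0)\le C_\nu e^{-\nu M}. \tag{16}$$

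*Step 3: coupling.* Couple the two chains maximally at each transition, and keep them equal once they meet. If $D_j\le M$ for both, then by (12) they meet at the next block with probability at least $e^{-2M}/2$. Given $\Omega_0$, the probability that their last blocks differ is therefore at most

$$2JC_\nu e^{-\nu M}+\big(1-\tfrac12e^{-2M}\big)^{J-1}.$$

Taking $M=\frac14\log J$ and $\nu=4(q+1)$ proves (15).

Now let $m\to\infty$ and then $J\to\infty$. Since $\Delta_n$ is nonincreasing, (ii) follows.

For (iii), we have $\tau_m=O(m^{-\gamma})$. Given a small $\theta>0$, take $J=\lceil n^\theta\rceil$, $m=\lfloor n/J\rfloor$ and $q=\gamma/\theta$. Then

$$\mathbb E[\Delta_n\mid\Omega_0]\le Cn^{-\gamma+\theta(\gamma+1/2)}.$$

Markov's inequality, the Borel–Cantelli lemma along $n=2^i$, and monotonicity complete the proof. ■

### Proof of Theorem 2

*Existence.* Start (1) with zero past outputs. By Proposition 1 and Fatou's lemma, almost every $f$ satisfies

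$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_k2^k\,\mathbb E[f_k(x^t)^2\mid f]<\infty.$$

Fix such an $f$ and a sequence of values of $T$ along which these averages are bounded. Average the laws of the first $T$ shifts of $(u,y,e)$. The averaged laws are tight, and every weak limit is stationary.

In the limit, $e_t$ remains standard Gaussian and independent of the input and the earlier outputs. By continuity of the layers and lower semicontinuity, the limit satisfies

$$\sum_k2^k\,\mathbb Ef_k(x^0)^2\le C,\qquad\mathbb E\Big(y_0-e_0-\sum_{k\le j}f_k(x^0)\Big)^2\le C2^{-j}.$$

Thus the series converges absolutely and (1) holds. This gives a regime $\mu_f$ with finite variance.

The pairs $(f,\mu)$ with these properties form a Borel subset of a product of Polish spaces. The Jankov–von Neumann theorem [17, Theorem 18.1] states that such a set has a universally measurable selection over its projection. We may therefore choose $\mu_f$ measurably. The resulting family is regular on tame events of probability arbitrarily close to one. Inequality (15) applies to it and proves (i).

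*Uniqueness.* Suppose that, with positive probability, there is another finite-variance regime $\mu'_f$. Select it measurably, and put $\mu'_f=\mu_f$ when there is none. Choose a tame $\Omega_0$ on which the two regimes differ, $(\mu_f)$ is regular, and the output second moment under $\mu'_f$ is bounded.

It is enough to show that $(\mu'_f)$ is regular on $\Omega_0$. Indeed, (15) then shows that the distance between the two laws of $(u,(y_t)_{t>n})$ tends to zero. By stationarity this distance does not depend on $n$, so the regimes coincide, a contradiction.

Let $a_k^2=\mathbb E[f_k(x^0)^2\mid\Omega_0]$ under $(\mu'_f)$. The drift $y_t-e_t$ has finite second moment given $\Omega_0$, so Lemma 1(a) gives $a_k^2\le C2^ks_k^2$. Under (C2), this already proves regularity.

Under (C1), it gives $a_k\le C\sqrt{\varepsilon_k}$, so the tails $\rho_j=\sum_{k\ge j}a_k$ are finite. With $H=\Omega_0$, put

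$$V_k=1+\Lambda+\sum_{j\le k}2^j\rho_j^2.$$

Lemma 1(b) gives $a_k^2\le8s_k^2V_k$. For $k\ge j$ we have $V_k\le V_{j-1}+2^{k+1}\rho_j^2$. Taking square roots and summing over $k\ge j$,

$$\rho_j\le\sqrt{8V_{j-1}}\sum_{k\ge j}s_k+4\rho_j\sum_{k\ge j}\sqrt{\varepsilon_k}.$$

For large $j$ the last term is at most $\rho_j/2$. Hence

$$V_j\le V_{j-1}\Big[1+32\cdot2^j\Big(\sum_{k\ge j}s_k\Big)^2\Big].$$

By (11) and (C1), the product of these factors converges. So $V_j$ is bounded and $\sum_k2^ka_k^2\le C\sum_k\varepsilon_k<\infty$. ■

### Proof of Theorem 3

Part (i) follows from Theorem 1. For all summable weights, (4) converges almost surely along the trajectories, because all but finitely many terms are independent Gaussian variables evaluated at deterministic points.

Fix $n$. For $s\le0$, let $w_s$ and $\bar w_s$ be the windows of the two initial conditions. For $s\ge1$, let $w_s$ be the window of the trajectory under consideration. For $t\ge n+p$, define

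$$\hat e_t=y_t-\sum_{n+p\le s<t}\sqrt{\beta_{t-s}}\,g_{t-s}(w_s)-\sum_{s\le0}\sqrt{\beta_{t-s}}\,g_{t-s}(w_s).$$

Given the fields $g_\ell$, this is a function of the outputs after time $n$. It equals $e_t+d_t$ under $P_{x^-}$ and $e_t+d_t+h_t$ under $P_{\bar x^-}$, where

$$d_t=\sum_{1\le s<n+p}\sqrt{\beta_{t-s}}\,g_{t-s}(w_s),\qquad h_t=\sum_{s\le0}\sqrt{\beta_{t-s}}\,\big[g_{t-s}(\bar w_s)-g_{t-s}(w_s)\big].$$

The sequence $h$ is Gaussian and depends only on the fields. Since the initial conditions are separated,

$$\operatorname{Var}h_t\ge c\sum_{\ell\ge t}\beta_\ell. \tag{17}$$

A zero-mean Gaussian vector $h$ with covariance $\Sigma$ satisfies

$$\mathbb P(\|h\|^2\le r)\le e^{1/2}\det(I+\Sigma/r)^{-1/2}\le2\sqrt{r/\mathbb E\|h\|^2}. \tag{18}$$

The outer inequality extends to sequences by monotonicity.

*Part (ii).* By (17) and (18), $\sum_th_t^2=\infty$ almost surely. On the other hand $d\in\ell^2$ almost surely, because $\sum_\ell\beta_\ell\sup_{\|w\|\le R}g_\ell(w)^2$ has finite expectation for every $R$. Consequently

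$$\sum_{t=n+p}^Th_t\hat e_t\Big/\sum_{t=n+p}^Th_t^2$$

tends in probability to $0$ under $P_{x^-}$ and to $1$ under $P_{\bar x^-}$. Hence $\Delta_n=1$.

*Part (iii).* Put $\gamma=\alpha/2-1$. The upper bound is Theorem 1(iii). For the lower bound, fix $\theta>0$, let $T=\lceil n^{1+\theta}\rceil$, and restrict $d$, $h$ and $\hat e$ to $t\ge T$.

For large $n$, each $d_t$ is a Gaussian field evaluated at $y_1,\ldots,y_{n+p-1}$. This field has variance at most $Cnt^{-\alpha}$ and involves only the $g_\ell$ with $\ell>n+p$. Lemma 1(b), (9) and (11) give, on a tame event and for both initial conditions,

$$\mathbb E[\|d\|^2\mid\Omega_0]\le CnT^{1-\alpha}\le CT^{-2\gamma}n^{-\theta}.$$

By (17), $\mathbb E\|h\|^2\ge cT^{-2\gamma}$. Now use (18), Markov's inequality and the Borel–Cantelli lemma. Almost surely on $\Omega_0$, for all large $n=2^i$,

$$\|h\|\ge T^{-\gamma}n^{-\theta/8},\qquad\mathbb E\big[\|d\|\mid(g_\ell)\big]\le T^{-\gamma}n^{-\theta/4}.$$

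Given the fields, $d$ is independent of $(e_t)_{t\ge T}$. Shifting white noise by a vector $v$ moves its law by between $c\min(1,\|v\|)$ and $\|v\|$ in total variation. Therefore

$$\Delta_n\ge cT^{-\gamma}n^{-\theta/8}-2T^{-\gamma}n^{-\theta/4}.$$

Monotonicity and $\theta\downarrow0$ give $\Delta_n\ge n^{-\gamma-o(1)}$. ■

### Proof of Theorem 4

*Construction.* A *tent* is a triangular function of height one on an interval. Let $\chi$ equal $0$ on $[0,1]$, equal $1$ on $[2,\infty)$, and be linear in between. For a tent $\psi$, put

$$S_k[\psi](x^t)=\sum_{s=t-2^k}^{t-1}\psi(y_{s-1})\,y_s.$$

Choose tents $\phi_k$, $k\ge1$, on disjoint subintervals of $[0,1]$ of lengths $1/(2k^2)$. Define

$$B_k=\chi\big(2^{-k/2}|S_k[\phi_k]|\big),\qquad f(x^t)=f_0(y_{t-1})+\sum_{k\ge1}\phi_k(y_{t-1})\,G_k(x^t)\,B_{k+1}(x^t). \tag{19}$$

All variables $\xi$ below are independent and standard Gaussian.

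For (i), take $f_0=0$ and $G_k=k^52^{-k/2}\xi_k$.

For (ii), let $m_k=\lceil2^kk^{-8}\rceil$. Choose tents $\psi_{k,i}$, $1\le i\le m_k$, on disjoint subintervals of $[1,2]$ of lengths $1/(2k^2m_k)$. With $Z_{k,i}=k^{-4}S_k[\psi_{k,i}]$, take

$$f_0=\sum_{k,i}k^{-1}\xi_{k,i}\psi_{k,i},\qquad G_k=\frac{k^82^{-k}}{\sqrt{m_k}}\sum_i\xi_{k,i}\,\operatorname{sgn}(Z_{k,i})\,\chi(|Z_{k,i}|).$$

In both cases the $k$-th summand of (19) uses at most $2^{k+2}$ lags, and we take it as the layer $f_{k+2}$. The stated variance bounds follow, and the layers are independent in (i).

Almost surely, $|\xi_k|$ and $\max_i|\xi_{k,i}|$ are $O(\sqrt k)$. Hence $f_0$ is bounded and continuous, and $\sum_k\sup|G_k|<\infty$. So $f$ is bounded and continuous. Almost surely, for all large $k$, we also have $|\xi_k|\ge k^{-2}$, and $|\xi_{k,i}|\ge1$ for at least $m_k/4$ indices $i$. Fix a realization with these properties.

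For $b\in\{0,1\}$, let $f^{N,b}$ be obtained from (19) by keeping only the summands with $k\le N$ and replacing $B_{N+1}$ with $b$. These predictors are continuous, uniformly bounded, and converge uniformly to $f$. Each has a stationary regime $\mu^{N,b}$, obtained by averaging shifts. The estimates below hold under $\mu^{N,b}$, uniformly in $N$ and $b$.

*Concentration.* The conditional density of each output lies between $c$ and $1$ on $[0,2]$. Let $\psi$ be a tent in $[0,2]$ with base length $l$, and suppose $v=2^kl\ge k^2$. Over any given window of length $2^k$,

$$cv\le\sum_s\psi(y_{s-1})^2\le v,\qquad\Big|\sum_s\psi(y_{s-1})e_s\Big|\le k\sqrt v, \tag{20}$$

except with probability $4e^{-ck^2}$. The first statement is the Chernoff bound for adapted variables in $[0,1]$, whose conditional means here lie between $cl$ and $l/3$. The second follows from the Gaussian exponential martingale and the upper bound in the first.

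Call level $k$ *good at time* $t$ if (20) holds for $\phi_k$ on the window preceding $t$. In case (ii), require also that it holds for every $\psi_{k,i}$ on the window preceding each $s\in[t-2^k,t]$. For large $k$, goodness fails with probability at most $C4^ke^{-ck^2}$.

*Transmission of the bit.* Let $k\le N$ be large and good at time $t$. We claim that, throughout the window preceding $t$, $G_k$ has constant sign and

$$|G_k|\ge k^32^{-k/2}. \tag{21}$$

In case (i) this follows from $|\xi_k|\ge k^{-2}$.

In case (ii), the tents $\psi_{k,i}$ have $v\in[k^6/4,k^6/2]$. By (20) and the disjointness of supports, $Z_{k,i}$ equals $\xi_{k,i}$ times a factor of at least $ck$, plus an error of at most one. So every term in the sum defining $G_k$ is nonnegative, and those with $|\xi_{k,i}|\ge1$ are at least one. Thus $G_k\ge k^82^{-k}\sqrt{m_k}/4\ge k^42^{-k/2}/4$, which gives (21).

Disjointness of supports also gives

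$$S_k[\phi_k](x^t)=\sum_s\phi_k(y_{s-1})^2\,G_k(x^s)B_{k+1}(x^s)+\sum_s\phi_k(y_{s-1})e_s.$$

By (20), the last sum is at most $2^{k/2}$ in absolute value. If $B_{k+1}=0$ throughout the window, then $B_k(x^t)=0$. If $B_{k+1}=1$ throughout, the first sum is at least $ck2^{k/2}$ in absolute value, so $B_k(x^t)=1$.

Descend from level $N$. We obtain $B_k(x^0)=b$ whenever every level $j\in[k,N]$ is good at all times in $[-2^j,0]$. Therefore

$$\mu^{N,b}\big(B_k(x^0)\ne b\big)\le C\sum_{j\ge k}8^je^{-cj^2}\le\frac14$$

for a fixed large $k$ and all $N\ge k$.

The laws $\mu^{N,b}$ are tight. Since $f$ is bounded and continuous and $f^{N,b}\to f$ uniformly, their weak limits are stationary regimes of $f$ with finite variance. The continuous function $B_k$ has mean at most $1/4$ under a limit with $b=0$, and at least $3/4$ under a limit with $b=1$. These two regimes are distinct. ■
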